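# Only 2-step Q-superlinear convergence from every nearby starting point: a smooth example for the exact reduced Hessian method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct infinitely differentiable problems on which the reduced Hessian method, using the exact reduced Hessian at the solution or at the current iterate, fails to converge Q-superlinearly from every nearby starting point other than the solution. Such problems exist in all dimensions and for every nonzero cross term of the Hessian of the Lagrangian. Their error ratios tend alternately to zero and to the largest value that the cross term permits. For real analytic problems this alternation cannot occur even from almost every nearby starting point.

*Key words:* Constrained Optimization, Reduced Hessian, Q-superlinear Convergence.

## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } c(x)=0, \tag{1.1}$$

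where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$ and $1\le m<n$. Put $g=\nabla f$ and $A=\nabla c^{\mathrm T}$. Let $x^*$ be a solution at which $A$ has full column rank, let $\lambda^*$ be its multiplier vector, and let $W^*$ be the Hessian of $f-\lambda^{*\mathrm T}c$ at $x^*$. Near $x^*$ we use a continuously differentiable factorization $A(x)=Y(x)R(x)$, with $[Y(x),Z(x)]$ orthogonal and $R(x)$ upper triangular. A star denotes the value at $x^*$, and norms are Euclidean. We assume that $B^*=Z^{*\mathrm T}W^*Z^*$ is positive definite.

The two-sided reduced Hessian method is the iteration

$$x_{k+1}=x_k+p_k,\qquad p_k=-ZB_k^{-1}Z^{\mathrm T}g-A(A^{\mathrm T}A)^{-1}c, \tag{1.2}$$

in which all functions are evaluated at $x_k$ and $B_k$ approximates $B^*$. Two ideal choices are $B_k=B^*$ and $B_k=H(x_k)$, where

$$H(x)=Z^{\mathrm T}\Big[\nabla^2f-\sum_{i=1}^m\lambda_i(x)\nabla^2c_i\Big]Z,\qquad \lambda(x)=(A^{\mathrm T}A)^{-1}A^{\mathrm T}g. \tag{1.3}$$

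The basic convergence result is due to Powell [8] and to Nocedal and Overton [7].

**Theorem.** *Suppose that $x_k\to x^*$, that $\{B_k^{-1}\}$ is bounded, and that $(B_k-B^*)Z^{\mathrm T}(x_k)p_k=o(\|p_k\|)$. Then $\|x_{k+2}-x^*\|=o(\|x_k-x^*\|)$.*

A single step is governed by the cross term $Z^{*\mathrm T}W^*Y^*$. Define

$$M=-(B^*)^{-1}Z^{*\mathrm T}W^*Y^*,\qquad \beta=\|M\|.$$

If $x_k\to x^*$ and $B_k\to B^*$, then (1.2), the identity $Z^{\mathrm T}g=Z^{\mathrm T}(g-A\lambda^*)$ and Taylor's theorem give

$$x_{k+1}-x^*=Z^*MY^{*\mathrm T}(x_k-x^*)+o(\|x_k-x^*\|). \tag{1.4}$$

Thus the upper limit of the ratios of successive errors is at most $\beta$, and the convergence is Q-superlinear if $\beta=0$.

Yuan [11] found a problem in two variables on which, with $B_k=B^*$, fast and slow steps alternate when the starting point lies on one of two curves. Byrd [2] gave a similar example for the reduced Hessian at the current iterate. More recently, Wu, Wang and Hu [10] obtained alternation of the primal errors of stabilized SQP, again along a curve. Cătinaş [3] characterized the individual Q-superlinear trajectories of a general fixed point iteration.

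These results leave open the possibility that a different starting point always restores Q-superlinear convergence. Indeed, Yuan observed Q-superlinear convergence from 14 of 25 random starting points in his example. We show that there need not be any such starting point near the solution.

**Theorem 1.1.** *Let $1\le m<n$. Prescribe a full rank matrix $A^*=Y^*R^*$, a complementary orthonormal basis $Z^*$, a vector $\lambda^*$ and a symmetric matrix $W^*$, such that $B^*$ is positive definite and $\beta>0$. Then there is a $C^\infty$ problem (1.1), with a $C^\infty$ factorization near its solution $x^*$, that has these data and the following property.*

*Let $B_k=B^*$ for all $k$, or let $B_k=H(x_k)$ for all $k$. For every $x_0\ne x^*$ in a neighbourhood of $x^*$, the iterates (1.2) are well defined, never equal $x^*$, and converge to $x^*$. Moreover,*

$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\longrightarrow
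\begin{cases}\beta&\text{for } k \text{ of one parity},\\ 0&\text{for } k \text{ of the other parity},\end{cases} \tag{1.5}$$

*where the parity may depend on $x_0$.*

By (1.4), the assumption $\beta>0$ is necessary and the limit $\beta$ cannot be increased. The 2-step theorem shows that slow steps cannot be more frequent. Hence every run shows the worst behaviour that the data allow.

Section 2 proves Theorem 1.1. Section 3 discusses other norms and proves that "$C^\infty$" cannot be replaced by "real analytic".

## 2. The example

We take $x^*=0$. After an orthogonal change of variables, $[Y^*,Z^*]=I$. It is enough to treat the case $R^*=I$, $\lambda^*=0$. To recover the general case, replace $c$ by $\tilde c=R^{*\mathrm T}c$ and $f$ by $f+\lambda^{*\mathrm T}\tilde c$. This leaves $W^*$, $H(x)$ and the step (1.2) unchanged (compare [11, Lemma 3.1]).

Write $x=(y,z)$ with $y\in\mathbb R^m$, and define $Nx=(0,My)$, so that $N^2=0$. Fix a unit vector $w\in\mathbb R^m$ with $\|Mw\|=\beta$.

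Like Yuan, we first choose the behaviour of the iteration and then solve a differential equation for the constraint. We shall obtain $\rho(x_{k+2})\approx G(\rho(x_k))$, where $\rho$ is nearly a norm and $G$ is a staircase function. All orbits of $G$ near zero are asymptotic to shifts of a single sequence, and this forces the errors at even and odd iterations to pair off.

For $j\ge4$ let

$$\varepsilon_j=e^{-j!},\qquad T_j=\big((1-2/j)\varepsilon_j,\ (1-1/j)\varepsilon_j\big).$$

Let $S_4=[3\varepsilon_4/4,\infty)$, and for $j\ge5$ let $S_j$ be the closed interval between $T_j$ and $T_{j-1}$. These intervals partition $(0,\infty)$, and $\varepsilon_j\in S_j$. Choose a nondecreasing $C^\infty$ function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set $G(0)=0$ and

$$\log G(r)=\begin{cases}-(j+1)!,& r\in S_j,\\[2pt] -(j+2)!+\big[(j+2)!-(j+1)!\big]\,\chi(jr/\varepsilon_j-j+2),& r\in T_j.\end{cases}$$

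Then $G$ is nondecreasing, and it is positive and $C^\infty$ on $(0,\infty)$. It equals $\varepsilon_{j+1}$ on $S_j$, and it rises from $\varepsilon_{j+2}$ to $\varepsilon_{j+1}$ across $T_j$.

On $S_j\cup T_j$ we have $G(r)\le\varepsilon_j^{\,j+1}\le(2r)^{j+1}$. On $T_j$ the $i$-th derivative of $\log G$, for $i\ge1$, is $O((j+2)!\,j^i\varepsilon_j^{-i})$, which is $O(r^{-2i})$ uniformly in $j$. Therefore, for all fixed $\nu$ and $i$,

$$G(r)=O(r^\nu),\qquad G^{(i)}(r)=O\big(r^{-2i}G(r)\big)\qquad(r\to0). \tag{2.1}$$

Next we smooth the norm $\|y\|+\|z\|/\beta$. Define

$$s(x)=\|y\|^2+\|z\|^2/\beta^2,\qquad \rho(x)=\sqrt{\|y\|^2+s(x)^2}+\sqrt{\|z\|^2/\beta^2+s(x)^2}.$$

The function $\rho$ is $C^\infty$ away from the origin, and

$$\rho(x)=\|y\|+\|z\|/\beta+O(\|x\|^2). \tag{2.2}$$

It is convex, because each square root is the Euclidean norm of a pair of nonnegative convex functions. The inequality $\|My\|\le\beta\|y\|$ gives $s(Nx)\le s(x)$, and hence

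$$\rho(Nx)\le s(x)+\sqrt{\|y\|^2+s(x)^2}\le\rho(x). \tag{2.3}$$

For $t\ge 0$ let $E_t=\exp(t(N-I))=e^{-t}(I+tN)$. Convexity, $\rho(0)=0$ and (2.3) show that

$$\max\{\rho(E_tx),\ \rho(e^{-t}Nx)\}\le(1+t)e^{-t}\rho(x)\le\rho(x). \tag{2.4}$$

We now put $\Gamma(x)=G(\rho(x))$ and

$$h(x)=\int_0^\infty e^t\big[(1+t)\,\Gamma(e^{-t}Nx)-\Gamma(E_tx)\big]\,dt. \tag{2.5}$$

Accumulating a flat function along the orbits of a contraction is a familiar device in smooth linearization theory; see Sternberg [9].

**Lemma 2.1.** *The functions $\Gamma$ and $h$ belong to $C^\infty(\mathbb R^n)$, and they vanish at the origin together with all their derivatives. For each $i\ge0$,*

$$\|D^i\Gamma(x)\|+\|D^ih(x)\|=O\big(\Gamma(x)^{3/4}\big) \tag{2.6}$$

*on bounded sets. Further,*

$$h(x)+\nabla h(x)^{\mathrm T}(Nx-x)-h(Nx)=\Gamma(x)-\Gamma(Nx). \tag{2.7}$$

**Proof.** We work on a set $\{\rho\le \text{const}\}$. The two radicands in $\rho$ are polynomials that are at least $s(x)^2$. Hence every derivative of $\rho$ is bounded by a multiple of a negative power of $\rho$. The chain rule and the second part of (2.1) give $\|D^i\Gamma\|=O(\rho^{-\nu_i}\Gamma)$ for some $\nu_i$. The first part of (2.1) then gives

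$$\|D^i\Gamma(x)\|=O\big(\rho(x)^2\,\Gamma(x)^{3/4}\big).$$

In particular, $\Gamma$ is $C^\infty$ at the origin and all its derivatives vanish there.

By this estimate, (2.4) and the monotonicity of $G$, each $x$-derivative of the integrand in (2.5) is $O((1+t)^3e^{-t}\Gamma(x)^{3/4})$. We may therefore differentiate under the integral sign, and all the assertions except (2.7) follow.

The operator $\mathcal L\psi(x)=\psi(x)+\nabla\psi(x)^{\mathrm T}(Nx-x)$ sends any function of the form $e^t\psi(E_tx)$ to its derivative with respect to $t$. Since $e^{-t}Nx=NE_tx$, we obtain

$$\begin{aligned}
\mathcal Lh(x)&=\int_0^\infty(1+t)\frac{d}{dt}\big[e^t\Gamma(e^{-t}Nx)\big]dt-\int_0^\infty\frac d{dt}\big[e^t\Gamma(E_tx)\big]dt\\
&=-\Gamma(Nx)-\int_0^\infty e^t\Gamma(e^{-t}Nx)\,dt+\Gamma(x).
\end{aligned}$$

Because $N^2=0$, definition (2.5) gives $h(Nx)=-\int_0^\infty e^t\Gamma(e^{-t}Nx)\,dt$. This proves (2.7). ∎

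The example is

$$c(x)=y-h(x)w,\qquad f(x)=\tfrac12v(x)^{\mathrm T}W^*v(x),\qquad\text{where } v(x)=\begin{bmatrix}c(x)\\ z\end{bmatrix}. \tag{2.8}$$

On the feasible set $f=\frac12z^{\mathrm T}B^*z$, so the origin is a solution. By Lemma 2.1 the problem has the prescribed data there.

Let $h_y$ and $h_z$ be the partial gradients of $h$. An orthonormal basis of the null space of $A^{\mathrm T}$ is

$$Z=\begin{bmatrix}J\\ I\end{bmatrix}Z_2,\qquad J=\frac{w\,h_z^{\mathrm T}}{1-w^{\mathrm T}h_y},\qquad Z_2=(I+J^{\mathrm T}J)^{-1/2}. \tag{2.9}$$

We obtain $Y$ and $R$ by applying the Gram–Schmidt process to $A$. All these factors are $C^\infty$ near the origin. The estimates below are uniform for $x$ near the origin.

**Lemma 2.2.** *Let $a=\Gamma(x)$. Then $H(x)=B^*+O(a^{3/2})$. If $x_+=(y_+,z_+)$ is obtained from $x$ by a step (1.2) with a matrix $B=B^*+O(a^{3/2})$, then*

$$x_+=Nx+O(a^{3/4}), \tag{2.10}$$

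$$z_+=Mc(x)+O\big(a^{3/4}\|c(x)\|+a^{3/2}\big), \tag{2.11}$$

$$c(x_+)=\big(a-\Gamma(x_+)\big)w+O(a^{3/2}), \tag{2.12}$$

$$\Gamma(x_+)\le a+O(a^{3/2}). \tag{2.13}$$

**Proof.** By (2.6),

$$J=O(a^{3/4}),\quad Z_2=I+O(a^{3/2}),\quad A=\begin{bmatrix}I\\0\end{bmatrix}+O(a^{3/4}),\quad \nabla^2c_i=O(a^{3/4}).$$

Let $\mu$ consist of the first $m$ components of $W^*v$. The remaining components form the vector $B^*(z-Mc)$, so

$$g=A\mu+\begin{bmatrix}0\\B^*(z-Mc)\end{bmatrix},\qquad \nabla^2f=(Dv)^{\mathrm T}W^*Dv+\sum_i\mu_i\nabla^2c_i .$$

The first equation gives $\lambda(x)=\mu+O(a^{3/4})$. Since $(Dv)Z$ has the blocks $0$ and $Z_2$, the second gives

$$H(x)=Z_2^{\mathrm T}B^*Z_2+\sum_i(\mu_i-\lambda_i(x))\,Z^{\mathrm T}\nabla^2c_i\,Z=B^*+O(a^{3/2}).$$

We also have $Z^{\mathrm T}g=Z_2^{\mathrm T}B^*(z-Mc)$, and hence $B^{-1}Z^{\mathrm T}g=z-Mc+O(a^{3/2})$. Therefore the step $p=x_+-x$ has the components

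$$p_y=-c+O(a^{3/4}),\qquad p_z=-z+Mc+O\big(a^{3/4}\|c\|+a^{3/2}\big).$$

As $c=y+O(a^{3/4})$, this proves (2.10) and (2.11).

By (2.3), $\Gamma(Nx)\le a$. Hence (2.6) shows that $\nabla\Gamma(Nx)$ and $\nabla h(Nx)$ are $O(a^{3/4})$. Taylor expansion about $Nx$, with (2.10), now yields

$$\Gamma(x_+)=\Gamma(Nx)+O(a^{3/2}),\qquad h(x_+)=h(Nx)+O(a^{3/2}). \tag{2.14}$$

This gives (2.13). Finally, the linearized constraint $c+A^{\mathrm T}p=0$ says that $y_+=(h(x)+\nabla h(x)^{\mathrm T}p)w$. Consequently

$$\begin{aligned}c(x_+)&=\big[h(x)+\nabla h(x)^{\mathrm T}p-h(x_+)\big]w\\&=\big[h(x)+\nabla h(x)^{\mathrm T}(Nx-x)-h(Nx)\big]w+O(a^{3/2}),\end{aligned}$$

and (2.12) follows from (2.7) and (2.14). ∎

**Proof of Theorem 1.1.** Lemma 2.2 applies to both choices of $B_k$. Write $\rho_k=\rho(x_k)$ and $a_k=G(\rho_k)$, and suppose that $x_k$ is small. By (2.10), $x_{k+1}$ and $x_{k+2}$ are $O(\|x_k\|)$. By (2.13), $a_{k+1}=O(a_k)$, and then (2.12) gives $c(x_{k+1})=O(a_k)$. Using (2.11) and (2.12), we find

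$$\begin{aligned}
z_{k+2}&=(a_k-a_{k+1})Mw+O(a_k^{3/2}),\\
y_{k+2}&=c(x_{k+2})+h(x_{k+2})w=a_{k+1}w+O(a_k^{3/2})+O(\|x_{k+2}\|^2).
\end{aligned}$$

The last term accounts for $h(x_{k+2})-\Gamma(x_{k+2})$. Since $x_{k+2}$ is small, these equations imply $x_{k+2}=O(a_k)$, so that term can be dropped. It follows from (2.2) and $\|Mw\|=\beta$ that

$$\rho_{k+2}=a_{k+1}+|a_k-a_{k+1}|+O(a_k^{3/2}).$$

By (2.13), the right hand side is $a_k+O(a_k^{3/2})$. We have proved that

$$\rho_{k+2}=G(\rho_k)\big[1+O\big(G(\rho_k)^{1/2}\big)\big],\qquad \rho_{k+1}=O(\rho_k). \tag{2.15}$$

In particular $0<\rho_{k+2}\le\rho_k/2$ whenever $\rho_k$ is small and positive. Hence, for every small $x_0\ne0$, the iterates are well defined and converge to zero. The even iterates are nonzero. So are the odd ones, because the origin is a fixed point.

Let $\{r_i\}$ be either of the sequences $\{\rho_{2i}\}$ and $\{\rho_{2i+1}\}$. We claim that $r_i/\varepsilon_{i+l}\to1$ for some integer $l$. If $r_i\in S_j\cup T_j$ and $i$ is large, then $j$ is large, and the relative error in (2.15) is $O(\varepsilon_{j+1}^{1/2})$, which is less than $1/(j+2)$. There are two cases.

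* If $r_i\in S_j$ for some large $i$, then $r_{i+1}=\varepsilon_{j+1}[1+O(\varepsilon_{j+1}^{1/2})]\in S_{j+1}$. The claim follows by induction.
* Otherwise every $r_i$ with large $i$ lies in some $T_j$. Then $G(r_i)\in[\varepsilon_{j+2},\varepsilon_{j+1}]$, so $r_{i+1}\in S_{j+2}\cup T_{j+1}\cup S_{j+1}$. This forces $r_{i+1}\in T_{j+1}$. The claim follows because $1-2/j<r/\varepsilon_j<1$ on $T_j$.

Thus $\rho_{2i}/\varepsilon_{i+l}\to1$ and $\rho_{2i+1}/\varepsilon_{i+l'}\to1$ for some integers $l$ and $l'$. Since $\rho_{k+1}=O(\rho_k)$ and $\varepsilon_{j+1}/\varepsilon_j\to0$, we must have $l\le l'\le l+1$. In both cases $\rho_{k+1}/\rho_k$ tends to $1$ for $k$ of one parity and to $0$ for $k$ of the other. The second limit in (1.5) follows.

For $k$ of the first parity, (2.2) and (2.10) give

$$\|y_k\|+\|z_k\|/\beta=\rho_k+o(\rho_k)=\rho_{k+1}+o(\rho_k)=\|My_k\|/\beta+o(\rho_k).$$

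Because $\|My_k\|\le\beta\|y_k\|$, we deduce that $z_k=o(\rho_k)$, that $\|y_k\|/\rho_k\to1$ and that $\|My_k\|/\rho_k\to\beta$. Hence $\|x_k\|/\rho_k\to1$ and $\|x_{k+1}\|/\rho_k\to\beta$, which gives the first limit in (1.5). ∎

## 3. Remarks

The proof uses only the condition $B_k-B^*=O(\Gamma(x_k)^{3/2})$. We make no claim about matrices generated by quasi-Newton updates. The particular basis (2.9) is immaterial if $B_k=H(x_k)$, or if $B_k=B^*$ is a multiple of the identity, because the step is then the same for all orthonormal bases.

Yuan [11] suggested that his example could be modified so that the error increases on alternate iterations for any choice of norm. Take $n=2$, $m=1$ and

$$W^*=\begin{bmatrix}1+\beta^2&-\beta\\-\beta&1\end{bmatrix}$$

in (2.8), so that $f$ is strongly convex near the solution. In any norm $\|\cdot\|_\circ$, the ratios on the slow steps tend to $\beta\|(0,1)\|_\circ/\|(1,0)\|_\circ$. So, once the norm is given, any factor of increase can be obtained from all nearby $x_0\ne x^*$. The norm must be chosen before the problem, however. If $B_k\to B^*$, then by (1.4) the upper limit of the ratios in the norm $\|y\|+\delta\|z\|$ is at most $\delta\beta$.

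The Taylor series of (2.8) at the solution is that of a quadratic programming problem, which the method solves in two steps. We may multiply $h$ by a cutoff function that equals one near the origin. Since $h$ is flat, the example can then be made to coincide with the quadratic problem outside an arbitrarily small ball, and to be arbitrarily close to it in any given $C^i$ norm. Liu, Li and Wen [6] also use a flat perturbation of a quadratic, to obtain one run of the BFGS method with Q-order one.

We now show that no real analytic example has the property in Theorem 1.1. Suppose that $f$, $c$ and $Z$ are real analytic near $x^*$, and that $B_k=B(x_k)$, where $B$ is real analytic and $B(x^*)=B^*$. This includes both choices in Theorem 1.1. For $q>1$, let

$$d_q(x_0)=\liminf_{K\to\infty}\frac1K\,\#\big\{k<K:\ \|x_{k+1}-x^*\|>\|x_k-x^*\|^q\big\}.$$

A run that satisfies (1.5) has $d_q(x_0)\ge\frac12$ for every $q>1$.

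**Theorem 3.1.** *Under these analyticity assumptions, either the method reaches $x^*$ in a bounded number of steps from all nearby points, or there is a number $q>1$ with the following property. For each $\delta>0$, every neighbourhood of $x^*$ contains a set of positive Lebesgue measure of starting points whose iterates converge to $x^*$ without reaching it and satisfy $d_q(x_0)\le\delta$.*

The proof uses weighted orders of vanishing, which Favre and Jonsson [4] employ in the study of superattracting fixed points. It also needs a weak form of the Remez-type inequalities of Brudnyi [1], for which we give a direct argument.

**Lemma 3.2.** *Let $u\le0$ be plurisubharmonic on the polydisc $\{|\zeta_i|<3\}\subset\mathbb C^n$. Then the mean of $|u|$ over $[-1,1]^n$ is at most $C_n\,|\max_{|\zeta_i|\le1}u|$, where $C_n$ depends only on $n$.*

**Proof.** For $n=1$, the function $u((\omega+\omega^{-1})/2)$ is subharmonic and nonpositive near the annulus $1\le|\omega|\le5$. The Poisson kernel of this annulus has a positive lower bound for poles on $|\omega|=4$. That circle is mapped onto an ellipse $\mathcal E$ that encloses the unit disc. Hence, for a constant $\kappa>0$ and all $\zeta\in\mathcal E$,

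$$u(\zeta)\le\kappa\int_0^\pi u(\cos\theta)\,d\theta\le\kappa\int_{-1}^1u(x)\,dx.$$

For general $n$, applying this in each variable gives $u\le\kappa^n\int_{[-1,1]^n}u$ on $\mathcal E^n$. The maximum principle extends the bound to the unit polydisc. ∎

**Proof of Theorem 3.1.** Take $x^*=0$ and $[Y^*,Z^*]=I$. The method is a fixed point iteration $x_{k+1}=\phi(x_k)$. The map $\phi$ extends holomorphically near the origin, and $D\phi(0)=N$ by (1.4). Let

$$P_t=\{(y,z)\in\mathbb C^n:\ |y_i|\le e^{-3t},\ |z_i|\le e^{-2t}\},\qquad Q_t=P_t\cap\mathbb R^n.$$

On $P_t$ the $y$ and $z$ components of $\phi$ are $O(e^{-4t})$ and $O(e^{-3t})$ respectively. Hence there are constants $t_0,C_0\ge1$ such that

$$\phi(P_t)\subset P_{5t/4}\quad(t\ge t_0),\qquad \|\phi^2(x)\|\le C_0\|x\|^2\le\|x\|^{3/2}<1\quad(x\in P_{t_0}), \tag{3.1}$$

where $\phi^k$ denotes the $k$-th iterate.

The maximal rank of $D\phi^k$ on the interior of $P_{t_0}$ is nonincreasing in $k$, so it has a constant value $r$ for all $k\ge l$, say. If $r=0$, then $\phi^l\equiv0$, which is the first alternative. Assume that $r\ge1$, and set

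$$u_k=\log\|\phi^k\|,\qquad \sigma_k(t)=-\max_{P_t}u_k.$$

Each $u_k$ is plurisubharmonic. The maximum of such a function over a polydisc is convex in the logarithms of the radii. Thus $\sigma_k$ is finite, positive, nondecreasing and concave on $[t_0,\infty)$. Below, $t$ is large, and neither the constants nor the lower bounds on $t$ depend on $k$.

*Step 1.* We show that there is a constant $L\ge3$ such that, for each large $t$, some $b\in P_{3t/2}$ satisfies

$$\phi^l(b+P_{Lt})\subset\phi^{l+2}(P_t). \tag{3.2}$$

Choose an $r\times r$ minor of $D\phi^{l+2}$ that is not identically zero, and let $\Pi$ be the projection onto the coordinates of its rows. Apply Cauchy's estimate to a nonzero Taylor coefficient of this minor. It gives a point $\xi\in P_{t+1}$ at which the minor has modulus at least $\eta=e^{-\nu t}$, where $\nu\ge1$ is independent of $t$. Put $b=\phi^2(\xi)$, which lies in $P_{3t/2}$ by (3.1). By the Cauchy–Binet formula, after increasing $\nu$, some $r\times r$ minor of $D(\Pi\phi^l)(b)$ also has modulus at least $\eta$.

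We use the following quantitative form of the inverse function theorem. Suppose that a holomorphic map has fixed bounds on its first and second derivatives in a ball of fixed radius, and that its Jacobian determinant at the centre has modulus at least $\eta$. Then it is injective on a concentric ball of radius proportional to $\eta$. Its inverse is defined on a ball of radius proportional to $\eta^2$ about the image of the centre, and has Lipschitz constant $O(1/\eta)$ there.

First complete $\Pi\phi^l$ to a coordinate system near $b$ by adding the $n-r$ variables that do not occur in the second minor. Since $D\phi^l$ has rank at most $r$, the map $\phi^l$ is independent of these last $n-r$ coordinates in the new system. Therefore

$$\Pi\phi^l(x)=\Pi\phi^l(x')\ \Longrightarrow\ \phi^l(x)=\phi^l(x')\qquad\text{if } \|x-b\|,\|x'-b\|\le\eta^3. \tag{3.3}$$

Next let $\|x-b\|\le\eta^5$, so that $\Pi\phi^l(x)-\Pi\phi^{l+2}(\xi)=O(\eta^5)$. By varying the $r$ variables of the first minor, we find $\xi'=\xi+O(\eta^4)$ with $\Pi\phi^{l+2}(\xi')=\Pi\phi^l(x)$. For large $t$ we have $\xi'\in P_t$, and (3.3) applies with $x'=\phi^2(\xi')$. Hence $\phi^l(x)=\phi^{l+2}(\xi')$. This proves (3.2) with $L=3\nu$.

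*Step 2.* Let $k\ge l$, and consider the concave function $\tau(s)=-\max_{b+P_s}u_k$ for $s\ge9t/8$. Since $b+P_{9t/8}\subset P_t$, we have $\tau(9t/8)\ge\sigma_k(t)$. By (3.2) and (3.1),

$$\tau(Lt)\ge\sigma_{k+2}(t)\ge\tfrac32\sigma_k(t).$$

Concavity gives $\tau(6t/5)\ge(1+2\gamma)\sigma_k(t)$, where $\gamma>0$ depends only on $L$. Since $\phi(P_t)\subset P_{5t/4}\subset b+P_{6t/5}$, it follows that

$$\sigma_{k+1}(t)\ge(1+2\gamma)\sigma_k(t). \tag{3.4}$$

*Step 3.* Concavity and positivity imply $\sigma_k(t)-\sigma_k(t-1)\le2\sigma_k(t)/t$ for $t\ge2t_0$. The function $u_k+\sigma_k(t-1)$ is nonpositive on $P_{t-1}$, whose radii are more than three times those of $P_t$. By Lemma 3.2, its mean absolute value over $Q_t$ is at most $2C_n\sigma_k(t)/t$. Markov's inequality shows that

$$u_k(x)\ge-(1+\gamma)\sigma_k(t) \tag{3.5}$$

on $Q_t$, except on a subset of relative measure at most $C_1/t$, where $C_1=2C_n/\gamma$.

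Set $q=(1+2\gamma)/(1+\gamma)$. Wherever (3.5) holds, (3.4) gives $u_{k+1}(x)\le qu_k(x)$, that is, $\|x_{k+1}\|\le\|x_k\|^q$. Averaging over $k$ and using Fatou's lemma, we find that the mean of $d_q$ over $Q_t$ is at most $C_1/t$. Hence $d_q\le\delta$ on a subset of $Q_t$ of relative measure at least $1-C_1/(\delta t)$.

All runs from $Q_t$ converge, by (3.1). Those that terminate start in a null set, because no $\phi^k$ vanishes identically. Taking $t$ large completes the proof. ∎

Theorem 3.1 allows infinitely many slow steps, provided that they are sparse. We have not decided whether every nonterminating analytic problem has a Q-superlinear run. It does have one if some run is no faster than 2-step quadratic, as in Yuan's example.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, suppose that some run converges to $x^*$ with $2^{-k}\log\|x_{2k}-x^*\|$ bounded. Then every neighbourhood of $x^*$ contains a set of positive measure of starting points from which the convergence is Q-superlinear.*

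**Proof.** We use the Green function of the fixed point, as in Hubbard and Papadopol [5]. By (3.1), the functions $2^{-k}(u_{2k}+\log C_0)$ decrease to a negative limit $U$ on the interior of $P_{t_0}$. The given run shows that $U\not\equiv-\infty$. Hence $U$ is plurisubharmonic, and by Lemma 3.2 it is finite almost everywhere on $Q_t$ for large $t$.

At a point $x$ where $U$ is finite, $2^{-k}u_{2k}(x)\to U(x)$ and $2^{-k}u_{2k+1}(x)\to U(\phi(x))$. The second limit lies in $[2U(x),U(x)]$, because $u_{k+1}-u_k$ is bounded above. So $u_{k+1}(x)/u_k(x)$ converges along each parity. If $d_q(x)<\frac12$, both limits are at least $q$, and the convergence is Q-superlinear. The given run does not terminate, so Theorem 3.1 supplies a set of positive measure of such points. ∎

## References

[1] A. Brudnyi, "Local inequalities for plurisubharmonic functions", *Annals of Mathematics* 149 (1999) 511–533.

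[2] R.H. Byrd, "An example of irregular convergence in some constrained optimization methods that use the projected Hessian", *Mathematical Programming* 32 (1985) 232–237.

[3] E. Cătinaş, "On the superlinear convergence of the successive approximations method", *Journal of Optimization Theory and Applications* 113 (2002) 473–485.

[4] C. Favre and M. Jonsson, "Eigenvaluations", *Annales Scientifiques de l'École Normale Supérieure* 40 (2007) 309–349.

[5] J.H. Hubbard and P. Papadopol, "Superattractive fixed points in $\mathbb C^n$", *Indiana University Mathematics Journal* 43 (1994) 321–365.

[6] B. Liu, C. Li and Z. Wen, "The minimum Q-order of BFGS with exact line search is one", arXiv:2609.00596 (2026).

[7] J. Nocedal and M.L. Overton, "Projected Hessian updating algorithms for nonlinearly constrained optimization", *SIAM Journal on Numerical Analysis* 22 (1985) 821–850.

[8] M.J.D. Powell, "The convergence of variable metric methods for nonlinearly constrained optimization calculations", in: O.L. Mangasarian, R. Meyer and S. Robinson, eds., *Nonlinear Programming 3* (Academic Press, New York, 1978).

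[9] S. Sternberg, "Local contractions and a theorem of Poincaré", *American Journal of Mathematics* 79 (1957) 809–824.

[10] Y. Wu, Y. Wang and Y. Hu, "On primal superlinear convergence of stabilized sequential quadratic programming", arXiv:2611.36313 (2026).

[11] Y. Yuan, "An only 2-step Q-superlinear convergence example for some algorithms that use reduced Hessian approximations", *Mathematical Programming* 32 (1985) 224–231.
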